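# The Value of Receiver Commitment in Multi-Sender Bayesian Persuasion with Correlated Binary States

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ senders designs a signal about his own binary quality, and the qualities follow an arbitrary full-support prior. A receiver either selects one sender, earning $1$ if his quality is high and $0$ otherwise, or takes a safe action worth $r\in[0,1)$. Teja, Ghalme and Gujar showed that she obtains her full-information payoff if she can commit to an action policy. We determine how much this commitment is worth.

An equilibrium without commitment always exists. The largest factor by which commitment improves on it, over all priors and all $r$, is $\Theta(\sqrt{m/\log m})$. The upper bound holds in every equilibrium of every instance. The lower bound holds in every equilibrium of an explicit instance with a small positive $r$. Thus the constant-factor guarantee known for independent qualities fails under correlation, even in the receiver's best equilibrium.

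For $r=1/2$, which is equivalent to the utility of Teja, Ghalme and Gujar, we also prove a bound that does not depend on $m$. If all qualities are low with probability $w$, every equilibrium is within $O(w\log(e/w))$ of the commitment payoff. Some two-sender equilibria attain this order.

## 1 Introduction

In *Bayesian persuasion* (Kamenica and Gentzkow, 2011), a sender (*he*) commits to a signaling policy, and a receiver (*she*) takes the action that is best under her posterior. Teja, Ghalme and Gujar (2026) study a competitive version, `Comp-BP`, in which each sender can report only on his own quality and the qualities may be correlated. Sellers who share suppliers and advisors whose students were trained together are typical cases.

Their paper compares two receivers. A *straightforward* receiver best-responds to her posterior, and truthful signaling is then an equilibrium only for some priors. A receiver who *commits* to an action policy can make truthful signaling an equilibrium for every prior.

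This leaves open how much the straightforward receiver actually loses. Commitment requires her to take actions that she knows to be suboptimal, so it matters whether competition alone does nearly as well. For independent nonnegative qualities it does, up to a constant factor (Banerjee et al., 2025). Correlation creates two new difficulties.

1. **Signals about rivals.** A sender's signal moves the posterior of every sender. The game no longer reduces to a contest between independent posterior means.
2. **Detection without identification.** Many weak signals can together convince the receiver that some senders are good, without telling her which ones.

We show that the second effect can occur in every equilibrium, and we find its worst-case size up to a constant factor.

**Our Contributions:** Throughout, qualities are binary, the prior has full support, and the receiver earns $1$, $0$ or $r\in[0,1)$ from a high sender, a low sender or the safe action. Section 3 sets up the model.

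- In Section 4 we prove that the straightforward policy always admits an equilibrium when signal spaces are unrestricted (Theorem 1).
- In Section 5 we show that every equilibrium gives the receiver an $\Omega(\sqrt{\log m/m})$ fraction of her commitment payoff (Theorem 2).
- In Section 6 we construct a prior and a small $r>0$ for which no equilibrium gives her more than an $O(\sqrt{\log m/m})$ fraction (Theorem 3).
- In Section 7 we take $r=1/2$ and bound her additive loss in every equilibrium by $8w\ln(e/w)$, where $w$ is the probability that all senders are low (Theorem 4). The order of this bound is tight (Proposition 1).

## 2 Related Work

The model and the commitment benchmark are those of Teja, Ghalme and Gujar (2026). For two senders, they characterize the priors under which truthful signaling is an equilibrium of the straightforward policy. They do not bound the receiver's equilibrium payoff under the remaining priors.

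Competition among senders with independent qualities is studied by Boleslavsky and Cotton (2015), Au and Kawai (2020) and Du et al. (2024). Closest to our question, Banerjee et al. (2025) compare the receiver's full-information payoff with her worst equilibrium payoff. For independent nonnegative qualities, they show that the worst-case ratio lies between $2$ and $22.19$. Up to the handling of ties, our safe action is a sender of known quality in their model. Au and Kawai (2021) analyze two senders with positively correlated qualities. We know of no earlier bound for many arbitrarily correlated senders beyond the trivial one, which is linear in $m$.

When all senders can report on a common state, zero-sum competition typically forces full revelation (Gentzkow and Kamenica, 2017; Ravindran and Cui, 2022). Ravindran and Cui use deviations to extreme signals, and they note that nearly zero-sum games are nearly revealing by continuity. Theorem 4 uses related deviations and gives an explicit rate for senders who see only their own components.

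Three of our tools come from other areas. Existence rests on a theorem of Reny (1999). Summing randomized deviations against winning thresholds is in the spirit of smoothness arguments for auctions (Syrgkanis and Tardos, 2013). The gap between detecting a sparse signal and locating it is familiar in statistics (Donoho and Jin, 2004), where the experiments are given. Here the senders choose them.

## 3 Setting and Preliminaries

### 3.1 Utilities and Equilibria

There are $m\ge2$ senders. We identify the ground state with the set $S\subseteq[m]$ of senders whose quality is high. The prior $\mu_0$ gives positive probability to every $S$, and $w:=\mu_0(\emptyset)$. The receiver's actions are $a_0,a_1,\dots,a_m$, with
$$u(a_i,S)=\mathbf 1[i\in S]\quad(i\ge1),\qquad u(a_0,S)=r\in[0,1).$$
Sender $i$ earns $1$ if he is *selected*, that is, if $a_i$ is taken, and $0$ otherwise. The utility of Teja, Ghalme and Gujar, with values $\pm u^+$ and $0$, is $2u^+(u-\frac12)$ for $r=\frac12$.

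The senders simultaneously and publicly choose signaling policies. A policy maps the sender's own quality to a distribution on an arbitrary measurable signal space. Signals are independent given the state.

**Definition 1 (Straightforward policy).** The receiver selects a sender whose posterior probability of being high is largest, provided that it is at least $r$. Otherwise she takes $a_0$. Ties between senders follow a priority order drawn independently from a fixed distribution.

An *equilibrium* is a Nash equilibrium of the senders' game under this policy. We write $U$ for the receiver's expected payoff and $V_i$ for sender $i$'s.

No action policy gives the receiver more than
$$\mathrm{OPT}:=1-w+rw.$$
Commitment attains this value (Teja, Ghalme and Gujar, 2026, Section 6). At posterior $\mu$, the receiver selects $i$ with probability $\sum_{S\ni i}\mu(S)/|S|$. This is linear in $\mu$, so no sender gains by departing from truthful signaling, whatever $r$ is.

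*Question: How large can $\mathrm{OPT}/U$ and $\mathrm{OPT}-U$ be in equilibrium?*

### 3.2 Likelihood Ratios

A signal of sender $i$ matters only through its likelihood ratio $\lambda_i\in[0,\infty]$ of high against low quality. We call the signal *conclusive* if $\lambda_i=\infty$.

A signaling policy is described by the law $G_i$ of $\lambda_i$ under low quality, which can be any law on $[0,\infty)$ with mean at most $1$. Under high quality, $\lambda_i$ has law $\ell\,G_i(d\ell)$ on $[0,\infty)$ and is infinite with the remaining probability $c_i:=1-\int\ell\,dG_i$.

Let $\mathbb P_0$ and $\mathbb E_0$ refer to the product of the laws $G_i$. We write $\mathbb E_0[X;\mathcal E]$ for $\mathbb E_0[X\mathbf 1_{\mathcal E}]$. For $\lambda\in[0,\infty)^m$ put $\lambda^S:=\prod_{i\in S}\lambda_i$ and
$$Z:=\sum_S\mu_0(S)\lambda^S,\qquad Z_i:=\sum_{S\ni i}\mu_0(S)\lambda^S,\qquad Z_0:=rZ,\qquad N:=\max_{0\le j\le m}Z_j .$$
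On the event that no signal is conclusive, the actual law of $\lambda$ has density $Z$ with respect to $\mathbb P_0$, and action $a_j$ has posterior value $Z_j/Z$. If some signal is conclusive, a conclusive sender is selected, because full support keeps the posterior of every other sender below $1$. Hence
$$U=\kappa+\mathbb E_0N,\qquad\text{where }\kappa:=1-\mathbb E_0Z \tag{1}$$
is the probability that some signal is conclusive.

Write $Z=B_i+\lambda_iA_i$, where $A_i$ and $B_i$ do not depend on $\lambda_i$. Thus $Z_i=\lambda_iA_i$. For a sender $j\ne i$ define
$$A_{ij}:=\sum_{S\ni i,\ S\not\ni j}\mu_0(S)\lambda^{S\setminus\{i\}},\qquad B_{ij}:=\sum_{S\ni j,\ S\not\ni i}\mu_0(S)\lambda^S,$$
and let $A_{i0}:=(1-r)A_i$ and $B_{i0}:=rB_i$. For every $j\in\{0,\dots,m\}\setminus\{i\}$ we then have
$$Z_i-Z_j=\lambda_iA_{ij}-B_{ij},\qquad A_{ij}>0,\qquad B_{ij}\le Z_j\le N .$$
The *threshold* of sender $i$ is $\tau_i:=\max_{j}B_{ij}/A_{ij}$, with $j$ in the same range. It depends only on $\lambda_{-i}$. Action $a_i$ is optimal exactly when $\lambda_i\ge\tau_i$, and uniquely optimal exactly when $\lambda_i>\tau_i$.

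Let $f_i(\lambda)$ be the probability that $i$ is selected, and let $F_i(\ell):=\mathbb E_0[(Zf_i)(\ell,\lambda_{-i})]$. Then
$$V_i=\int F_i\,dG_i+c_i\gamma_i, \tag{2}$$
where $\gamma_i$ is the probability that $i$ is high and would be selected after a conclusive signal. Both $F_i$ and $\gamma_i$ depend only on the other senders' policies. Since $\mathbb E_0A_i$ is the probability that $i$ is high and no other signal is conclusive,
$$0<\mathbb E_0A_i\le\gamma_i\le\mu_0(i\in S).$$
By (2), each unit of high-state probability earns $F_i(\ell)/\ell$ if it is spent on the ratio $\ell$, and $\gamma_i$ if it is spent on a conclusive signal.

**Lemma 1.** In every equilibrium, the following hold for each sender $i$.

1. $V_i\ge F_i(\ell)/\ell$ for all $\ell\ge1$.
2. Let $J\subseteq[0,\infty)$ be an interval and $h:=\mathbb E_0[\lambda_i;\lambda_i\in J]$. Then $\mathbb E_0[Zf_i;\lambda_i\in J]\ge h\gamma_i$. If $\ell>0$ and $J\subseteq[0,\ell]$, then also $\mathbb E_0[Zf_i;\lambda_i\in J]\ge hF_i(\ell)/\ell$.

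*Proof.* We apply (2) and $F_i(0)\ge0$ to three deviations. For part 1, put mass $1/\ell$ at $\ell$ and the rest at $0$. For part 2, move the mass of $J$ to $0$, which increases $c_i$ by $h$. Alternatively, move $h/\ell\le G_i(J)$ of that mass to $\ell$ and the rest to $0$, which leaves $c_i$ unchanged. ∎

## 4 Equilibria under the Straightforward Action Policy

Our bounds concern all equilibria, so we first show that there is one.

**Theorem 1.** For every $m$, every full-support prior and every $r\in[0,1)$, an equilibrium exists.

*Proof.* We use the following form of Reny (1999, Theorem 3.1 and Proposition 3.2). Suppose that the strategy sets are nonempty compact convex subsets of topological vector spaces, and that each payoff is bounded and quasiconcave in the player's own strategy. Then a pure equilibrium exists if two further conditions hold.

- The sum of the payoffs is upper semicontinuous.
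- The game is *payoff secure*: at every profile and for every $\epsilon>0$, each player has a strategy that earns his current payoff less $\epsilon$, or more, against all nearby strategies of the others.

Put $x_i:=\lambda_i/(1+\lambda_i)\in[0,1]$, and let $\nu_i$ be its law when the two qualities are equally likely. Policies correspond to laws $\nu_i$ with mean $\frac12$, which form a weakly compact convex set. We have $V_i=\int Df_i\,d\nu_1\cdots d\nu_m$, where
$$D(x):=2^m\sum_S\mu_0(S)\prod_{j\in S}x_j\prod_{j\notin S}(1-x_j).$$
So $V_i$ is linear in $\nu_i$. The function $D$ is continuous and positive on $[0,1]^m$, so the posterior is continuous in $x$. Therefore $\sum_if_i$ is the indicator of a closed set, and $\sum_iV_i$ is upper semicontinuous.

For payoff security, define $\psi_i\le Df_i$ by
$$\psi_i(x):=\begin{cases}D(x)\,\mathbf 1[a_i\text{ is uniquely optimal at }x],&x_i<1,\\ D(x)f_i(x),&x_i=1.\end{cases}$$
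For fixed $x_i$, this is lower semicontinuous in $x_{-i}$. In the first case, unique optimality is an open condition. In the second, the set of conclusive rivals can only shrink under a small perturbation.

Fix a profile $\nu$. Obtain $\nu_i^\eta$ by mapping $x_i$ to $\min(1,x_i+\eta)$ and then mixing in an atom at $0$, of weight at most $2\eta$, to restore the mean. If $x_i<1$ and $f_i(x)>0$, then no signal is conclusive and $\lambda_i\ge\tau_i$. A small increase of $x_i$ then makes $a_i$ uniquely optimal. By Fatou's lemma,
$$\liminf_{\eta\downarrow0}\int\psi_i\,d\nu_i^\eta\,d\nu_{-i}\ge V_i(\nu).$$
For fixed $\eta$, Fatou's lemma also shows that $\int\psi_i\,d\nu_i^\eta$ is lower semicontinuous in $x_{-i}$. Hence the displayed integral is a lower bound on $V_i(\nu_i^\eta,\nu_{-i})$ that is lower semicontinuous in $\nu_{-i}$. This proves payoff security. ∎

Every law with mean $\frac12$ is a mixture of laws with mean $\frac12$ and at most two support points. Our game is thus the mixed extension of the two-signal game of Teja, Ghalme and Gujar, with the receiver observing the policies drawn. In particular, every equilibrium of the two-signal game is an equilibrium here.

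## 5 An Upper Bound on the Value of Commitment

The receiver can ignore all signals, so $U\ge r$ and $U\ge\mu_0(i\in S)$ for each $i$. This gives the trivial bound $\mathrm{OPT}\le(m+1)U$. Competition improves it as follows.

**Theorem 2.** There is an absolute constant $C_1$ such that, for every $m\ge2$, every full-support prior, every $r\in[0,1)$ and every equilibrium,
$$\mathrm{OPT}\le C_1\sqrt{\frac m{\ln m}}\;U .$$

Let $Y:=Z-w$ be the weight of the nonempty states, and let $y:=\mathbb E_0Y$. The proof studies the event
$$\mathcal D_\eta:=\{Y>0,\ N\le\eta Y\}.$$
On this event, even knowing that someone is high, the receiver gives no individual sender probability above $\eta$. The first lemma shows that incentives make this event rare.

**Lemma 2.** If $r\le\frac12$ and $0<\eta\le\frac12$, then every equilibrium satisfies $\mathbb E_0[Z;\mathcal D_\eta]\le4\eta(1+\ln m)$.

*Proof.* Let $t_i:=\min(1,\lambda_i/\tau_i)$, with $t_i:=1$ if $\tau_i=0$. We first show that, for every $\lambda$,
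$$Y\le2N\sum_it_i. \tag{3}$$
List the senders in decreasing order of $Z_i$, and assign each nonempty $S$ to its first member. Let $Y_i$ be the total of $\mu_0(S)\lambda^S$ over the sets assigned to $i$. If $\lambda_i\ge\tau_i$, then $Y_i\le Z_i\le t_iN$.

Otherwise, let $j$ attain the maximum defining $\tau_i$, so that $Z_j>Z_i$. If $j\ge1$, no set assigned to $i$ contains $j$, and so $Y_i\le\lambda_iA_{ij}$. If $j=0$, then $Y_i\le\lambda_iA_i\le2\lambda_iA_{i0}$. In both cases $\lambda_iA_{ij}=t_iB_{ij}\le t_iN$. Summing over $i$ gives (3).

By Lemma 1(1), $\mathbb E_0[B_i;\tau_i<\ell]\le F_i(\ell)\le\ell V_i$ for $\ell\ge1$. Also $\mathbb E_0B_i\le1$. Under $\mathbb P_0$, the ratio $\lambda_i$ has mean at most $1$ and is independent of $(B_i,\tau_i)$. Jensen's inequality therefore gives
$$\mathbb E_0[B_it_i]\le\mathbb E_0[B_i\min(1,1/\tau_i)]=\int_0^1\mathbb E_0[B_i;\tau_i<1/s]\,ds\le\int_0^1\min\Big(1,\frac{V_i}s\Big)ds\le\frac1m+V_i\ln m .$$
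Since $\sum_iV_i\le1$, we get $\mathbb E_0\sum_iB_it_i\le1+\ln m$.

On $\mathcal D_\eta$ we have $B_i\ge Z-N\ge Z/2$, and (3) gives $\sum_it_i\ge1/(2\eta)$. Hence $\sum_iB_it_i\ge Z/(4\eta)$ on $\mathcal D_\eta$, and the lemma follows. ∎

The second lemma is purely statistical. If the signals rarely identify a high sender, they cannot distinguish $S=\emptyset$ from $S\ne\emptyset$ too reliably.

**Lemma 3.** Consider any signaling profile with $y>0$, and suppose that $\eta:=4\,\mathbb E_0N/y\le\frac12$. Then
$$\mathbb E_0[Z;\mathcal D_\eta]\ge\tfrac12(1-\kappa)\,e^{-1-2m\eta^2}.$$

*Proof.* Let $\mathbb P_1$ have density $Y/y$ with respect to $\mathbb P_0$. Let $\mathcal F_k$ be generated by $\lambda_1,\dots,\lambda_k$, and put $Y^{(k)}:=\mathbb E_0[Y\mid\mathcal F_k]$, which is positive $\mathbb P_1$-almost surely. For $k\in[m]$ define
$$\alpha_k:=\mathbb E_1\Big[\frac{Z_k}Y\Bigm|\mathcal F_k\Big]=\frac{\mathbb E_0[Z_k\mid\mathcal F_k]}{Y^{(k)}},\qquad\beta_k:=\mathbb E_1[\alpha_k\mid\mathcal F_{k-1}]=\frac{\mathbb E_0[Z_k\mid\mathcal F_{k-1}]}{Y^{(k-1)}}.$$
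The quantity $Y-Z_k$ does not involve $\lambda_k$. Under $\mathbb P_0$, its conditional expectations given $\mathcal F_k$ and $\mathcal F_{k-1}$ therefore agree:
$$Y^{(k)}(1-\alpha_k)=Y^{(k-1)}(1-\beta_k). \tag{4}$$

We exclude two events. First, $M_k:=\mathbb E_1[N/Y\mid\mathcal F_k]$ is a nonnegative martingale with mean at most $\eta/4$, and $\alpha_k\le M_k$. Doob's maximal inequality gives $\mathbb P_1(\max_kM_k>\eta)\le\frac14$.

Second, put $\hat\alpha_k:=\min(\alpha_k,\eta)$ and $T:=\sum_k(\hat\alpha_k-\mathbb E_1[\hat\alpha_k\mid\mathcal F_{k-1}])$. This sum of martingale differences has variance at most $m\eta^2$. Chebyshev's inequality gives $\mathbb P_1(T>2\eta\sqrt m)\le\frac14$.

Let $\mathcal E\subseteq\{Y>0\}$ be the event that neither occurs. Then $\mathbb P_1(\mathcal E)\ge\frac12$, and $\mathcal E\subseteq\mathcal D_\eta$ because $M_m=N/Y$. On $\mathcal E$ we have $\alpha_k=\hat\alpha_k\le\frac12$, so (4) gives
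$$\ln\frac Yy=\sum_k\ln\frac{1-\beta_k}{1-\alpha_k}\le\sum_k(\alpha_k+\alpha_k^2-\beta_k)\le T+m\eta^2\le1+2m\eta^2 .$$
Hence $\mathbb P_0(\mathcal E)=\mathbb E_1[y/Y;\mathcal E]\ge\frac12e^{-1-2m\eta^2}$. The lemma follows from $\mathbb E_0[Z;\mathcal E]=w\,\mathbb P_0(\mathcal E)+y\,\mathbb P_1(\mathcal E)$ and $w+y=1-\kappa$. ∎

*Proof of Theorem 2.* By the trivial bound, it suffices to treat large $m$. If $r>\frac12$ or $\kappa>\frac12$, then $U>\frac12$ and we are done. Assume neither holds. We have $\mathrm{OPT}=rw+\kappa+y\le2U+y$, so we may also assume $y>0$.

Let $\eta:=4\,\mathbb E_0N/y$, and suppose that $\eta\le\frac13\sqrt{\ln m/m}$. Lemmas 2 and 3 then give
$$\frac{m^{-2/9}}{4e}\le\mathbb E_0[Z;\mathcal D_\eta]\le\frac43(1+\ln m)\sqrt{\frac{\ln m}m},$$
which is false for large $m$. Hence $y=4\,\mathbb E_0N/\eta\le12\sqrt{m/\ln m}\;U$ by (1). ∎

## 6 A Matching Lower Bound for Every Equilibrium

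We now show that Theorem 2 is tight, even if the receiver may choose the equilibrium.

**Theorem 3.** There is an absolute constant $C_2>0$ such that, for all sufficiently large $m$, there are a full-support prior and a value $r\in(0,1)$ for which every equilibrium satisfies
$$\mathrm{OPT}\ge C_2\sqrt{\frac m{\ln m}}\;U .$$

### 6.1 The Prior

Let $n:=\lfloor m/3\rfloor$. Call $n$ of the senders *candidates* and the others *guards*. Attach two guards to each candidate, with no guard shared. At most two guards remain unattached. Set
$$\varepsilon:=13\sqrt{\frac{\ln n}n},\qquad Q:=n^{-6},\qquad p:=n^{-2},\qquad r:=\varepsilon Q .$$
The prior is proportional to the sum of three measures.

1. The *empty part* puts weight $1$ on $\emptyset$.
2. The *local part* puts weight $pr$ on $\{g\}$ for each guard $g$. It puts weight $pr/10$ on $\{g,b\}$ whenever $g$ is attached to candidate $b$.
3. The *product part* has total weight $Q$. Under it, each sender $i$ is high independently with probability $\varepsilon_i$, where $\varepsilon_i=\varepsilon$ for candidates and $\varepsilon_i=p\varepsilon/10$ for guards.

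The product part gives full support and carries almost all of $\mathrm{OPT}$. The local part is nearly worthless to the receiver, but it sets the incentives. A candidate's best chance comes when both of his guards send favorable signals, and a bounded likelihood ratio is then enough to win. So the candidates send signals that are informative but weak. Together, these signals almost always rule out the product part when $S=\emptyset$, so a stronger signal gains a candidate almost nothing. When the product part does generate the state, they cannot locate a high candidate.

### 6.2 Proof of Theorem 3

We use the unnormalized weights in place of $\mu_0$. This leaves thresholds unchanged and multiplies all payoffs by one constant. Now
$$Z=1+K+Q\Lambda,\qquad\Lambda:=\prod_i(1-\varepsilon_i+\varepsilon_i\lambda_i),$$
where $K$ is the contribution of the local part. That part has total weight at most $1.1\,mpr=o(r)$, so $\mathbb E_0K=o(r)$.

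Let $\Lambda_{-i}$ be the product $\Lambda$ without its $i$th factor, and let $\rho_i:=\varepsilon_i\lambda_i/(1-\varepsilon_i+\varepsilon_i\lambda_i)$. The product part contributes $Q\Lambda\rho_i$ to $Z_i$. The local and product parts together weigh at most $2Q$, so
$$\gamma_i\le2Q,\qquad F_i(\ell)\le\mathbb P_0(\tau_i\le\ell)+2Q\ell\quad(\ell\ge1). \tag{5}$$
Also $F_i(0)=0$, since $r>0$.

Fix any equilibrium. All estimates below hold for large $n$, uniformly over equilibria.

**Step 1: High candidates rarely send ratios of at most 2.** For a candidate $b$, let
$$h_b:=\mathbb E_0[\lambda_b;\lambda_b\le2],\qquad W_b:=\mathbb E_0[Zf_b;\lambda_b\le2].$$
We claim that $\sum_bh_b\le9$. Let $\mathcal B$ be the event that some candidate $b^*$ has $\lambda_{b^*}\le2$ and $Z_{b^*}=N$. Put $W:=\mathbb E_0[Z;\mathcal B]$, so that $\sum_bW_b\le W$.

Every guard satisfies $pr\lambda_g\le Z_g\le N$. On $\mathcal B$, the local part therefore contributes at most $0.4N$ to $Z_{b^*}$. The product part contributes at most $2\varepsilon Q\Lambda=2r\Lambda$. Hence
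$$r\le N\le4r\Lambda\quad\text{on }\mathcal B. \tag{6}$$
It follows that $\rho_j\le N/(Q\Lambda)\le4\varepsilon$ on $\mathcal B$ for every sender $j$.

Now take any candidate $b$. The product part alone gives
$$A_{bj}\ge r\Lambda(1-\rho_b)(1-\rho_j)\quad(j\ge1),\qquad A_{b0}\ge(1-r)\,r\Lambda(1-\rho_b).$$
On $\mathcal B$, each of these is at least $r\Lambda/2\ge N/8$. So $\tau_b\le8$ and $\lambda_b=Z_b/A_b\le8$ there. Replacing $\lambda_b$ by $9$ thus gets $b$ selected and does not decrease $Z$. Therefore $F_b(9)\ge W$ for every candidate $b$.

Lemma 1(2) now gives $W_b\ge h_bW/9$. If $W>0$, summing over $b$ proves the claim. If $W=0$, then $0=W_b\ge h_b\gamma_b$, so every $h_b$ is zero.

**Step 2: The signals rule out the product part when all senders are low.** For a candidate $b$, put $x:=\varepsilon(\lambda_b-1)$, so that $\mathbb E_0x=-\varepsilon c_b$. We use the identity
$$\sqrt{1+x}=1+\frac x2-\frac12\big(\sqrt{1+x}-1\big)^2 .$$
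If $\lambda_b>2$, then $x\ge\varepsilon$ and $x\ge\varepsilon\lambda_b/2$. Since $x/(\sqrt{1+x}+1)^2$ is increasing in $x$, in this case
$$\big(\sqrt{1+x}-1\big)^2=x\cdot\frac x{(\sqrt{1+x}+1)^2}\ge\frac{\varepsilon\lambda_b}2\cdot\frac\varepsilon6 .$$
Using $c_b+\mathbb E_0[\lambda_b;\lambda_b>2]=1-h_b$, we obtain
$$\mathbb E_0\sqrt{1-\varepsilon+\varepsilon\lambda_b}\le1-\varepsilon^2(1-h_b)/24 .$$
For a guard, the corresponding expectation is at most $1$ by Jensen's inequality. By independence and Step 1, both $\mathbb E_0\sqrt\Lambda$ and $\mathbb E_0\sqrt{\Lambda_{-i}}$ are at most $e^{-\varepsilon^2(n-10)/24}\le Q$. Markov's inequality gives, for all $i$ and all $t>0$,
$$\mathbb P_0(\Lambda\ge t)\le Q/\sqrt t,\qquad\mathbb P_0(\Lambda_{-i}\ge t)\le Q/\sqrt t. \tag{7}$$
By (6), $\Lambda\ge\frac14$ on $\mathcal B$. Hence
$$W_b\le W\le\mathbb P_0(\mathcal B)+\mathbb E_0[Z-1]\le4Q. \tag{8}$$

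**Step 3: A high guard sends a ratio in $I:=[\frac1{2p},\frac3p]$.** Fix a guard $g$. We compare what he earns per unit of high-state probability at different ratios.

*The ratio $\ell=2/p$.* By $\mathbb E_0K=o(r)$ and (7), we have $B_g\le1+r$ with $\mathbb P_0$-probability $1-o(1)$. On this event $B_{gj}\le r(1+r)$ and $A_{gj}\ge(1-r)pr$ for all $j$, including $j=0$. So $\tau_g<2/p$. Since $Z\ge1$, we get $F_g(\ell)/\ell\ge(\frac12-o(1))p$.

*Ratios $0<\ell<1/(2p)$.* Write $A_g=pr+A'$, where $\mathbb E_0A'\le pr/10+Q\varepsilon_g=pr/5$. Selection at ratio $\ell$ requires $\ell A_g\ge rZ\ge r$. This forces $A_g>2pr$, hence $A_g\le2A'$ and $Z\le2\ell A'/r$. So $F_g(\ell)/\ell\le0.4p$.

*Ratios $\ell>3/p$ and conclusive signals.* By (5), $F_g(\ell)/\ell\le p/3+2Q\le0.4p$ and $\gamma_g\le0.4p$.

Let $e_g$ be the high-state probability that $\lambda_g\notin I$. The guard can keep $G_g$ on $I$, add mass $e_gp/2$ at $2/p$, and put all remaining mass at $0$. This is feasible because the mean is $1$ and $I\subseteq[1,\infty)$. It gains at least $(0.1-o(1))pe_g$, so $e_g=0$.

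Thus $\lambda_g\in\{0\}\cup I$ almost surely and $\mathbb E_0\lambda_g=1$. Call $g$ *active* if $\lambda_g>0$. He is active with $\mathbb P_0$-probability at least $p/3$, and then $r/2\le pr\lambda_g\le3r$.

**Step 4: High candidates rarely send ratios above 400.** Fix a candidate $b$ with guards $g,g'$. Let $q\ge p^2/9$ be the $\mathbb P_0$-probability that both are active. Note that $Q/\sqrt\varepsilon=o(q)$.

*The ratio $100$.* Let $K'$ be the part of $K$ that involves the other guards. It is independent of $(\lambda_g,\lambda_{g'})$. Consider the event that $g$ and $g'$ are active, $K'\le r/2$ and $Q\Lambda_{-b}\le r/2$. By (7), its probability is at least $(1-o(1))q-Q\sqrt{2/\varepsilon}\ge q/2$.

Each sender $j\ne b$ lies outside at least one of $\{b,g\}$ and $\{b,g'\}$. On this event we therefore have $A_{bj}\ge r/20$ and $B_{bj}\le3r+r=4r$. We also have $A_{b0}\ge(1-r)r/10$ and $B_{b0}\le r(1+7r)$. So $\tau_b\le80$, and
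$$F_b(100)/100\ge q/200 .$$

*Ratios $\ell>400$ and conclusive signals.* Suppose that $\tau_b\le\ell$. If neither guard is active, comparison with the safe action gives $\ell r\Lambda_{-b}\ge r$. If exactly one is active, say $g$, then $\ell r\Lambda_{-b}\ge\ell A_{bg}\ge B_{bg}\ge r/2$. So $\mathbb P_0(\tau_b\le\ell)\le q+Q\sqrt{2\ell}$ by (7). Now (5) gives
$$F_b(\ell)/\ell\le q/400+3Q\le q/300,\qquad\gamma_b\le q/300 .$$

Let $e_b$ be the high-state probability that $\lambda_b\in(400,\infty]$. The candidate can keep $G_b$ on $(2,400]$, add mass $e_b/100$ at $100$, and put all remaining mass at $0$. This is feasible because the mean is $1-h_b\le1$ and all nonzero ratios exceed $2$. It gains at least $e_bq/600-W_b$. By (8), equilibrium requires
$$e_b\le2400\,Q/q=O(n^{-2}).$$

**Step 5: The receiver's payoff.** The safe action contributes at most $r(1+2Q)$ to $U$. Selections contribute nothing under the empty part and $o(r)$ under the local part.

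Now draw the state from the product part, and bound the probability that a high sender is selected.

- Some guard is high with probability at most $mp\varepsilon/10=o(\varepsilon)$.
- Some high candidate has a ratio above $400$ with probability at most $\varepsilon\sum_be_b=o(\varepsilon)$.
- Given all signals, a candidate with $\lambda_b\le400$ is high with probability $\rho_b\le400\varepsilon$. The selection depends only on the signals and the independent priority order. So the selected sender is a high candidate with ratio at most $400$ with probability at most $400\varepsilon$.

The product part has weight $Q$, and $Q\varepsilon=r$. Hence $U\le(401+o(1))r$. On the other hand,
$$\mathrm{OPT}\ge Q\big(1-(1-\varepsilon)^n\big)=(1-o(1))\,r/\varepsilon .$$
For large $m$ this gives $\mathrm{OPT}/U\ge1/(402\varepsilon)\ge C_2\sqrt{m/\ln m}$. ∎

Theorems 1–3 show that the worst-case value of $\mathrm{OPT}/U$, over full-support priors and $r\in[0,1)$, is $\Theta(\sqrt{m/\log m})$. The order is the same for the receiver's best equilibrium and for her worst.

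## 7 A Guarantee Independent of the Number of Senders

In the instance of Section 6, all senders are usually low. We now take $r=\frac12$ and show that commitment is worth little when that state is unlikely, however the qualities are correlated.

**Theorem 4.** Let $r=\frac12$. For every $m$, every full-support prior and every equilibrium,
$$\mathrm{OPT}-U\le8\,w\ln(e/w).$$
In the units of Teja, Ghalme and Gujar, the loss is at most $16u^+w\ln(e/w)$.

*Proof.* Put $\Delta:=Z-N$. By (1), $\mathrm{OPT}-U\le1-U=\mathbb E_0\Delta$. Since $r=\frac12$, we have $\Delta\le Z/2\le N$. Also $\Delta\le B_i$ for each $i$.

Write $Z=w+X+R$, where $X:=\sum_iX_i$ with $X_i:=\mu_0(\{i\})\lambda_i$, and $R$ collects the states with at least two high senders. Then $\sum_{i\ge1}Z_i\ge X+2R$. Lemma 1(2) with $J=[0,\infty)$ gives $\mathbb E_0[Zf_i]\ge\mathbb E_0\lambda_i\cdot\mathbb E_0A_i=\mathbb E_0Z_i$. Summing over $i$ yields
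$$\mathbb E_0R\le w. \tag{9}$$

For $t>0$, let $\ell_i:=t/\mu_0(\{i\})$ and define
$$\Gamma_t:=\sum_{i:\,X_i<t}\Big[\frac{X_i}t\,(Zf_i)(\ell_i,\lambda_{-i})-(Zf_i)(\lambda)\Big].$$
Lemma 1(2) with $J=[0,\ell_i)$ gives $\mathbb E_0\Gamma_t\le0$. Whenever $\ell_i>\tau_i$, the first term in the bracket equals $Z_i+X_iB_i/t$. We bound $\Gamma_t$ from below in two cases.

*Case $t>Z$.* Every sender appears in the sum. Moreover $\ell_i>\tau_i$, because $\ell_iA_{ij}\ge t>B_{ij}$ for $j\ge1$ and $\ell_iA_{i0}\ge t/2>B_{i0}$. Using $\Delta<t$,
$$\Gamma_t\ge X+2R+\frac{X\Delta}t-Z=R-w+\frac{(Z-w-R)\Delta}t\ge\frac{Z\Delta}t-2w .$$

*Case $t\le Z$.* A term with $f_i(\lambda)=0$ is nonnegative. If $f_i(\lambda)>0$ and $X_i<t$, then $\ell_i>\lambda_i\ge\tau_i$, $Z_i=N$ and $B_i=\Delta$. The term is then at least $-f_i(\lambda)\,\Delta\,(1-X_i/t)$. Since $N-R\le X_i\le N$,
$$1-\frac{X_i}t\le\Big(1-\frac Nt\Big)^++\frac{N-X_i}N\le\Big(1-\frac Z{2t}\Big)^++\frac RN .$$
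As $\Delta\le N$, we get $\Gamma_t\ge-\Delta(1-Z/(2t))^+-R$.

Define $\varphi(s):=1/s$ for $s>1$ and $\varphi(s):=-(1-1/(2s))^+$ for $0<s\le1$. The two cases and (9) give
$$\mathbb E_0[\Delta\,\varphi(t/Z)]\le3w\qquad\text{for every }t>0. \tag{10}$$
Since $Z\ge w$ and $\int_{1/2}^1(1-\frac1{2s})\frac{ds}s=\ln2-\frac12<\frac15$, we have
$$\int_{w/2}^{1/w}\varphi(t/Z)\,\frac{dt}t\ge\frac45-\min(1,wZ).$$

To control the last term, note that $\min(1,wZ)\le wX+(w+R)/Z$. Hence $\Delta\min(1,wZ)\le w\Delta X+w+R$. Also $\mathbb E_0[\Delta X]\le\sum_i\mathbb E_0X_i\cdot\mathbb E_0B_i\le1$. With (9), this gives $\mathbb E_0[\Delta\min(1,wZ)]\le3w$.

Integrating (10) against $dt/t$ over $[w/2,1/w]$ now yields
$$\tfrac45\,\mathbb E_0\Delta\le3w+3w\ln(2/w^2)\le6w\ln(e/w).\qquad∎$$

The logarithm in Theorem 4 cannot be removed.

**Proposition 1.** Let $m=2$ and $r=\frac12$. There is a sequence of full-support priors with $w\to0$, each of which has an equilibrium with $\mathrm{OPT}-U\ge(2/\pi-o(1))\,w\ln(1/w)$.

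*Proof.* Fix an integer $n\ge2$ and a small $\delta\ge0$. Let $x_0:=0$ and $x_{j+1}:=(1+x_j)/(1+\delta x_j)$. Define $d_0,\dots,d_{n-1}$ by the triangular system
$$\sum_{j<k}d_j\,(1+x_k+x_j+\delta x_kx_j)=x_k,\qquad k=1,\dots,n, \tag{11}$$
and put $\alpha:=1/\sum_jd_j$.

For $\delta=0$ we have $x_j=j$. The solution is then $d_j=b_j-b_{j+1}=b_j/(2j+2)$, where $b_j:=4^{-j}\binom{2j}j$. Indeed, from $k$ to $k+1$ the left side of (11) grows by $\sum_{j<k}d_j+(2k+2)d_k=(1-b_k)+b_k=1$. In this case $\alpha=1/(1-b_n)>1$.

By continuity, for small $\delta>0$ the points $x_0,\dots,x_n$ increase and all $d_j$ are positive. Let $\xi_1,\xi_2$ be independent, each equal to $x_j$ with probability $\alpha d_j$, and let $z$ be their mean. For small $\delta$ we also have $1+\delta z<\alpha$.

Give the states $\emptyset,\{1\},\{2\},\{1,2\}$ the probabilities $w,wz,wz,w\delta z^2$, where $w:=1/(1+2z+\delta z^2)$. Let $G_i$ be the law of $\xi_i/z$.

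Against $\xi_2=x_j$, sender 1 is selected at ratio $x/z$ exactly when $x\ge x_{j+1}$. Therefore
$$F_1(x/z)=w\alpha\sum_{j<n:\ x_{j+1}\le x}d_j\,(1+x+x_j+\delta xx_j).$$
By (11), this equals $w\alpha x$ at $x_0,\dots,x_n$. On each interval $[x_k,x_{k+1})$ with $k<n$, and on $[x_n,\infty)$, it is affine with slope at most $w(1+\delta z)<w\alpha$. So $F_1(\ell)\le w\alpha z\ell$ for all $\ell$. Also $\gamma_1=wz(1+\delta z)<w\alpha z$. By (2), no policy earns more than $w\alpha z$, and $G_1$ earns exactly this. By symmetry, the profile is an equilibrium.

In state $\{1\}$ the receiver loses $1$ if $\xi_1<\xi_2$ and $\frac12$ if $\xi_1=\xi_2$. State $\{2\}$ is symmetric. Hence $\mathrm{OPT}-U\ge w\,\mathbb E_0\min(\xi_1,\xi_2)$.

For $\delta=0$ we have $\mathbb P_0(\xi_1\ge k)=\alpha(b_k-b_n)$ for $k\le n$, and $b_k\sim(\pi k)^{-1/2}$. As $n\to\infty$,
$$z=\alpha\sum_{k=1}^{n-1}(b_k-b_n)\sim\sqrt{n/\pi},\qquad\mathbb E_0\min(\xi_1,\xi_2)=\alpha^2\sum_{k=1}^{n-1}(b_k-b_n)^2\sim\frac{\ln n}\pi .$$
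For each $n$, choose $\delta>0$ small enough to preserve these estimates and to make $\delta z^2\le1$. Then $\ln n\sim2\ln(1/w)$, and the claim follows. ∎

## 8 Discussion

With correlated binary qualities, competition can be a poor substitute for commitment. In the worst case it secures only a $\Theta(\sqrt{\log m/m})$ share of the commitment payoff, and choosing a better equilibrium does not help. For $r=\frac12$, however, competition nearly replaces commitment whenever some sender is very likely to be good.

Several questions remain. Our lower bound uses a small positive $r$, and we do not know whether it also holds for $r=0$. Proposition 1 exhibits one equilibrium, so it leaves open the sharp additive rate for the receiver's best equilibrium. We have not optimized the constants. Finally, the proofs use both that qualities are binary and that each sender observes only his own. Richer qualities and side information may lead to different rates.
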